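# Marginal Product Basis Systems Are Asymptotically as Efficient as the Karhunen–Loève Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images, climate fields and other multidimensional functional data are usually reduced to $K$ basis coefficients before they are analyzed. The Karhunen–Loève basis does this with the least error, but its elements are general functions of $D$ variables. A marginal product basis uses only products of univariate functions. We prove that, to first order, this restriction costs nothing when the covariance is sufficiently smoother away from the diagonal than on it. In particular, for anisotropic and nonstationary Matérn fields of any smoothness and dimension, the error of the best rank-$K$ marginal product basis is $1+O(K^{-\delta})$ times the Karhunen–Loève error. The off-diagonal condition has a sharp threshold, at decay exponent $D/2$. Non-orthogonality is essential: orthonormal separable systems, including product principal components, can need nearly $2^{D-1}$ times as many terms. The main tool is an exact algebraic theorem, which places arbitrary functions supported on the cells of a grid in the span of only slightly more separable functions. It also yields an explicit estimator that attains the Karhunen–Loève error however slowly the sample size grows.

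*Keywords:* functional data; basis representation; tensor rank; functional principal component analysis

## 1 Introduction

The analysis of a sample of random functions $U_1,\dots,U_N\sim U$ on a $D$-dimensional domain often begins with an expansion
$$U_i(x)\approx\sum_{k=1}^K b_{ik}\,\zeta_k(x).$$
The mean integrated squared error is smallest when the $\zeta_k$ are the leading eigenfunctions of the covariance $C$. For $D>1$ these are expensive to estimate, store, integrate and differentiate. It is therefore common to require separable basis functions, $\zeta_k(x)=\prod_d\xi_{k,d}(x_d)$. This paper determines how much accuracy the requirement costs.

Chen, Delicado and Müller (2017) form separable bases from the eigenfunctions of marginal covariances. Their product functional principal component analysis (FPCA) is nearly optimal under additional assumptions, and it coincides with the Karhunen–Loève (KL) expansion under weak separability (Lynch and Chen, 2018). Masak, Sarkar and Panaretos (2020) instead expand the covariance itself in separable terms. Localized bases are known to approximate principal components up to constant factors (Schäfer, Sullivan and Owhadi, 2017).

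Consagra, Venkataraman and Qiu (2021) drop orthogonality and optimize over all sets of $K$ linearly independent separable functions. They call such a set a *marginal product basis* (MPB), and argue that the optimal one is nearly as efficient as the eigenfunctions. Their Theorem 2.1 bounds the difference by the residual of a canonical polyadic decomposition of the eigenfunction coefficients. As they note, this residual is unknown. For fixed marginal ranks it vanishes once $K$ is large enough, but that does not compare it with the KL error at the same $K$.

We show that the *separability cost* is of smaller order than the KL error for a class containing the standard Matérn-type models of spatial statistics. No stationarity, Gaussianity or separability of $C$ is assumed. The class is defined by an off-diagonal decay exponent $\gamma$, and the conclusion holds throughout it if and only if $\gamma>D/2$. The conclusion fails for orthonormal separable bases as soon as a stationary Matérn field has anisotropy that is not aligned with the axes. Thus the freedom to be non-orthogonal, which distinguishes the MPB from its predecessors, is what closes the gap.

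Individual eigenfunctions need not be close to separable, and we do not approximate them one at a time. The separable terms are shared, as products are shared in fast matrix multiplication. Brockett and Dobkin (1976) showed that a thin matrix product costs asymptotically one multiplication per entry; see also Coppersmith (1982) and Lee (2026). We prove a counterpart for tensors of any order, with an arbitrary subspace in place of each entry.

Section 2 states the approximation results. Section 3 gives the algebraic theorem and the estimator, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Marginal Product Models

### 2.1 Background and Model Description

Let $D\ge2$ and $\mathcal M=[0,1]^D$. Let $U$ be a centered, mean-square continuous random function in the real space $\mathcal H=\mathbb L^2(\mathcal M)$. We write $C$ for both its covariance kernel and its covariance operator, and $\rho_1\ge\rho_2\ge\cdots$ for the eigenvalues. For a subspace $W$ with orthogonal projection $P_W$, put
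$$\mathcal R(W)=\mathbb E\|U-P_WU\|^2,\qquad t_K=\min_{\dim W\le K}\mathcal R(W)=\sum_{k>K}\rho_k .$$

**Definition 2.1 (Optimal MPB error).** An MPB is a linearly independent set of unit-norm separable functions. Its *condition number* is the ratio of the largest to the smallest eigenvalue of its Gram matrix. For $\kappa\in[1,\infty]$, let $e_K(\kappa)$ be the infimum of $\mathcal R(\operatorname{span}\boldsymbol\zeta)$ over MPBs $\boldsymbol\zeta$ with at most $K$ elements and condition number at most $\kappa$. Write $e_K=e_K(\infty)$.

The separability cost is $e_K-t_K$, and $e_K(1)$ is the error of the best orthonormal MPB. Let $\mathcal P_q$ denote the polynomials of degree less than $q$ in each variable.

**Assumption 1.** There are $s>0$, $\gamma\ge0$, $L>0$ and an integer $q>2s+D/2$ such that, for every axis-parallel cube $Q\subset\mathcal M$ of side $h$ and every $y\in\mathcal M$,
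$$\min_{p\in\mathcal P_q}\ \sup_{x\in Q}|C(x,y)-p(x)|\le L\,h^{2s}\Big(1+\frac{\operatorname{dist}(y,Q)}{h}\Big)^{-\gamma}.\tag{1}$$

For $\gamma=0$ this is a Hölder-type condition of order $2s$ on $C$. The exponent $\gamma$ measures the extra smoothness away from the diagonal. For every $\gamma$, Assumption 1 gives $t_K\le e_K=O(K^{-2s/D})$ (Lemma S1). This is the scale on which the cost should be judged.

### 2.2 Approximation Properties

**Theorem 2.1 (Vanishing Separability Cost).** *Suppose Assumption 1 holds with $\gamma>D/2$. There are $c,\delta>0$, depending only on $(D,s,\gamma,q)$, such that for all $K\ge q^D$ and $\kappa\in[1,\infty]$,*
$$t_K\le e_K(\kappa)\le t_K+cL\,K^{-2s/D}\big(K^{-\delta}+\kappa^{-\delta}\big).$$
*In particular, $e_K\le t_K+cLK^{-2s/D-\delta}$.*

Consagra et al. restrict the factors to finite-dimensional marginal spaces with tensor product $\mathcal H_{\boldsymbol m}$. Projection onto $\mathcal H_{\boldsymbol m}$ preserves separability. By Pythagoras' theorem, the error of their optimal rank-$K$ MPB is therefore at most
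$$t_K+cLK^{-2s/D-\delta}+\mathbb E\|U-P_{\mathcal H_{\boldsymbol m}}U\|^2,$$
for any choice of marginal spaces. The unknown residual is replaced by a term of lower order.

The condition on $\gamma$ cannot be weakened.

**Theorem 2.2 (Sharpness).** *For every $s>0$ and integer $q>2s+D/2$, there is a covariance satisfying Assumption 1 with $\gamma=D/2$ for which $t_K\asymp K^{-2s/D}$ and $\liminf_{K\to\infty}e_K/t_K>1$.*

The usual models lie on the favorable side of the threshold. Put $\varphi_s(t)=t^s$ if $s$ is not an integer, and $\varphi_s(t)=t^s\log t$ if it is.

**Corollary 2.3 (Matérn-Type Fields).** *Suppose $C=g_0+g_1\varphi_s(\varrho)$, where $g_0,g_1,\varrho$ are infinitely differentiable on $\mathcal M\times\mathcal M$, $\varrho(x,y)\asymp|x-y|^2$, and $g_1(x,x)$ is not identically zero. Then $t_K\asymp K^{-2s/D}$ and, for some $\delta=\delta(D,s)>0$,*
$$e_K/t_K=1+O(K^{-\delta}).$$

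The series expansion of the modified Bessel function shows that every Matérn covariance of smoothness $s$ has this form, whatever its geometric anisotropy. So do its smooth bi-Lipschitz deformations (Sampson and Guttorp, 1992), and the models of Paciorek and Schervish (2006) with fixed smoothness and smoothly varying variance and anisotropy. Fractional Brownian fields pinned at a point outside $\mathcal M$ are also included.

### 2.3 Orthogonal and Well-Conditioned Systems

Consider the stationary Matérn covariance
$$C(x,y)=\int_{\mathbb R^D}e^{2\pi i\omega'(x-y)}f(\omega)\,d\omega,\qquad f(\omega)=(1+\omega'\Sigma\omega)^{-s-D/2},\tag{2}$$
with $\Sigma$ positive definite. Let $f_0(\omega)=(\omega'\Sigma\omega)^{-s-D/2}$ and $\theta=D/(2s+D)$. A bar over a function denotes its average over the $2^D$ sign changes of the coordinates. Define
$$\Lambda=\int_{S^{D-1}}(\bar f_0)^{\theta}\Big/\int_{S^{D-1}}f_0^{\theta}.$$

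**Theorem 2.4 (Cost of Good Conditioning).** *For the covariance (2) and each fixed $\kappa\in[1,\infty)$,*
$$\liminf_{K\to\infty}\frac{e_K(\kappa)}{t_K}\ge\Big(1+\frac{\Lambda-1}{\kappa}\Big)^{1+2s/D}.$$
*Moreover, $\Lambda>1$ unless $\Sigma$ is diagonal, and $\sup_\Sigma\Lambda^{1+D/(2s)}=2^{D-1}$.*

The case $\kappa=1$ covers product FPCA, every tensor product space, and every selection of terms from an orthonormal tensor product basis. To match $K$ eigenfunctions, such a method needs at least $(\Lambda^{1+D/(2s)}-o(1))K$ terms. This factor can be arbitrarily close to $2^{D-1}$, whereas an unrestricted MPB needs $(1+o(1))K$ terms.

For non-diagonal $\Sigma$, Theorems 2.1 and 2.4 place the limiting relative cost at condition number $\kappa$ between constant multiples of $\kappa^{-1}$ and $\kappa^{-\delta}$. The condition numbers of any asymptotically efficient sequence of MPBs must therefore diverge. Beylkin and Mohlenkamp (2005) discuss a related trade-off between separation rank and conditioning for a single function.

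## 3 Estimation

### 3.1 Observation Model

We observe reconstructions $\widetilde U_1,\dots,\widetilde U_N$, obtained for example by smoothing noisy values on a grid. The pairs $(U_i,\widetilde U_i)$ are independent and identically distributed, with $U_i\sim U$.

**Assumption 2.** (a) $\mathbb E\langle U,v\rangle^4\le\mu_4(\mathbb E\langle U,v\rangle^2)^2$ for all $v\in\mathcal H$. (b) $\mathbb E\|\widetilde U_i-U_i\|^2\le\tau^2LK^{-2s/D}$ for some $\tau\in[0,1]$.

Gaussian fields satisfy (a) with $\mu_4=3$, and fully observed functions have $\tau=0$.

### 3.2 A Separable Envelope for Local Subspaces

Write $[n]=\{1,\dots,n\}$. Split $\mathbb R^{nr}=H_1\oplus\cdots\oplus H_n$ into orthogonal subspaces of dimension $r$. Then $(\mathbb R^{nr})^{\otimes D}$ is the orthogonal sum of the blocks $F_j=H_{j_1}\otimes\cdots\otimes H_{j_D}$, indexed by the *cells* $j\in[n]^D$.

**Theorem 3.1 (Separable Envelope Theorem).** *There is $a=a(D)$ with the following property. For each $r\ge2$ there is $n_0\le r^a$ such that, for every multiple $n$ of $n_0$ and all subspaces $S_j\subset F_j$, the space $S=\bigoplus_jS_j$ lies in the span of unit rank-one tensors $\zeta_1,\dots,\zeta_R$ with*
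$$R\le\dim S+n^D/r .$$
*They can be chosen so that (i) $\|\sum_ib_i\zeta_i\|\le r^a|b|$ for all $b\in\mathbb R^R$, and (ii) every $v\in S$ equals $\sum_ib_i\zeta_i$ for some $b$ with $|b|\le r^a\|v\|$.*

A single element of $F_j$ may have rank of order $r^{D-1}$, yet on average each costs about one rank-one term. When $D=2$ and every $S_j$ is spanned by the identity matrix, this is the setting of Brockett and Dobkin (1976). Selected entries of a matrix product are treated by Alman and Vassilevska Williams (2026) and Karingula and Lovett (2026). Their algorithms, like our proof, combine shared products with one private product per output. Nonstationary fields require the version above, in which the $S_j$ are arbitrary and differ from cell to cell.

The proof adapts three further ideas. These are Pan's aggregation of products (see Pan, 2014), the decomposition of nearly complete graphs into large induced matchings (Alon, Moitra and Sudakov, 2013), and codes with disjoint recovery sets (Fazeli, Vardy and Yaakobi, 2015). We prove the versions that we need.

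### 3.3 Algorithm

Let $V_m$ be the space of functions that belong to $\mathcal P_q$ on each cube of the regular grid of side $1/m$, and let $\Pi_m$ be its orthogonal projection. Products of Legendre polynomials on these cubes form an orthonormal MPB of $V_m$, with $(qm)^D$ elements.

Assume $\gamma>D/2$ and put $\beta=\min\{2s,\ 1/2,\ (\gamma-D/2)/2\}$. Given a tolerance $\epsilon\in(0,1/8]$, set
$$\ell=\lceil\epsilon^{-(2+2s/D)/\beta}\rceil,\qquad r=q\ell^2,\qquad k=\lfloor(1-2\epsilon)K\rfloor.\tag{3}$$
Let $n$ be the largest multiple of $n_0(r)$ with $(q\ell n)^D\le\epsilon K$. Put $m=\ell n$ and $\Delta=\Pi_{\ell m}-\Pi_m$. Let $1_j$ denote multiplication by the indicator of the $j$th cell of the grid of side $1/n$. Then $V_{\ell m}$ is a copy of $(\mathbb R^{nr})^{\otimes D}$ with $F_j=1_jV_{\ell m}$, and its rank-one tensors are separable functions.

**Algorithm 1.**

1. For each cell $j$, diagonalize the sample second-moment operator of the functions $1_j\Delta\widetilde U_i$ on the range of $1_j\Delta$.
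2. Pool the eigenvectors of all cells and keep the $k$ with the largest eigenvalues. Let $S_j$ be the span of those kept in cell $j$.
3. Apply Theorem 3.1 to $S=\bigoplus_jS_j$.
4. Return the resulting separable functions together with the Legendre basis of $V_m$, removing linear dependencies.

The output has at most $(qm)^D+k+n^D/r\le K$ elements. Call its span $\widehat W$.

**Theorem 3.2 (Generalization Error).** *Suppose Assumptions 1 and 2 hold with $\gamma>D/2$. There are $c$ and $a_1$, depending only on $(D,s,\gamma,q,\mu_4)$, such that whenever $\min(K,N,1/\tau)\ge\epsilon^{-a_1}$,*
$$\mathbb E\,\mathcal R(\widehat W)\le t_K+cL\,\epsilon\,K^{-2s/D}.$$
*Given the coefficients of the $\widetilde U_i$ in $V_{\ell m}$ and the data-independent partition of Lemma S2, the algorithm uses at most $\epsilon^{-a_1}NK$ arithmetic operations and $K$ eigendecompositions of matrices of order at most $\epsilon^{-a_1}$.*

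For the fields of Corollary 2.3, a slowly decreasing $\epsilon$ thus gives $\mathbb E\mathcal R(\widehat W)/t_K\to1$ whenever $K,N\to\infty$ and $\tau\to0$. No relation between $N$ and $K$ is required. By contrast, the span of the sample eigenfunctions with nonzero eigenvalues has error at least $t_N$. The small sample size is due to working cell by cell, and Theorem 3.1 shows that this advantage survives the passage to separable functions.

## 4 Discussion and Future Work

The optimal MPB is first-order equivalent to the KL basis for Matérn-type fields. This equivalence depends on off-diagonal smoothness, with critical exponent $D/2$, and in general it requires non-orthogonal and increasingly ill-conditioned bases.

The results are asymptotic. The exponent $\delta$ from the proof is very small and the constants grow quickly with $D$. Algorithm 1 is therefore a constructive proof, and we do not propose it for data of ordinary size. We also make no claim that the block coordinate descent of Consagra et al. finds an efficient basis. Three questions remain open: the true order of $e_K-t_K$, the exact dependence on $\kappa$, and the behavior of $e_K/t_K$ for analytic covariances, whose KL error decays faster than any power.

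---

# SUPPLEMENTARY MATERIAL

## S1 Theory and Proofs

### Additional Definitions and Kernel Bounds

In the upper bounds we rescale so that $L=1$. The constant $c$ may change from line to line, and never depends on $K,N,\epsilon,\kappa,\tau$ or a grid size. We write $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms. For self-adjoint $A$, define
$$\|A\|_{(K)}=\sup_{\dim W\le K}|\operatorname{tr}(P_WA)|\le\min\{\sqrt K\|A\|_{HS},\ \|A\|_1\}.$$
Let $\mathcal B_n(A)=\sum_j1_jA1_j$ be the block-diagonal part of $A$. Let $C_m=(I-\Pi_m)C(I-\Pi_m)$ be the covariance of $U-\Pi_mU$.

**Lemma S1.** *Under Assumption 1,*
$$|C_m(x,y)|\le c\,m^{-2s}(1+m|x-y|)^{-\gamma}.\tag{S.1}$$
*Consequently $\operatorname{tr}C_m\le cm^{-2s}$, $e_K(1)\le cK^{-2s/D}$ for $K\ge q^D$, and $\rho_k\le ck^{-1-2s/D}$ for $k\ge2q^D$. If $\gamma>D/2$ and $m=\ell n$, then*
$$\|C_m\|_{HS}\le c\,m^{-2s-D/2},\qquad\|C_m-\mathcal B_n(C_m)\|_{HS}\le c\,m^{-2s-D/2}\ell^{-\beta}.\tag{S.2}$$

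*Proof.* On each grid cube, $I-\Pi_m$ annihilates $\mathcal P_q$ and is bounded in the supremum norm by a constant depending only on $q$ and $D$. Fix grid cubes $Q\ni x$ and $Q'\ni y$. By (1), applying $I-\Pi_m$ to $C$ in its first variable gives a function bounded on $Q\times Q'$ by $cm^{-2s}(1+m\operatorname{dist}(Q,Q'))^{-\gamma}$. Applying it in the second variable changes only the constant. This proves (S.1).

Integration along the diagonal bounds the trace. Taking $m=\lfloor K^{1/D}/q\rfloor$ then bounds $e_K(1)$, and $k\rho_k/2\le t_{\lfloor k/2\rfloor}$ bounds $\rho_k$.

The first bound in (S.2) follows by integrating the square of (S.1). For the second, fix $u$. The set of $x$ for which $x$ and $x+u$ lie in different cells has measure at most $c\min(1,n|u|)\le c(n|u|)^{2\beta}$. Substituting $v=mu$ gives
$$\|C_m-\mathcal B_n(C_m)\|_{HS}^2\le c\,m^{-4s-D}\ell^{-2\beta}\int_{\mathbb R^D}|v|^{2\beta}(1+|v|)^{-2\gamma}\,dv.$$
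The integral is finite because $2\gamma-2\beta>D$. ∎

### The Separable Envelope

Given cells $j^1,\dots,j^g$, a *mixed cell* is one of the form $(j_1^{z_1},\dots,j_D^{z_D})$ with $z_1,\dots,z_D$ not all equal.

**Lemma S2.** *There is $a_0=a_0(D)$ with the following property. For every $g\ge2$ there are $n_0\le g^{a_0}$, a partition of $[n_0]^D$ into groups of $g$ cells, and a set $\Gamma$ of at most $n_0^D/g$ cells that contains every mixed cell of every group.*

*Proof.* Put $\nu=\lceil5D^2\log(gD)\rceil$. For each $z\in\mathbb Z_g$, choose independently and uniformly an ordered partition $(A_{z,1},\dots,A_{z,D})$ of $[D\nu]$ into sets of size $\nu$. For $z\ne z'$, the variable $|A_{z,d}\cap A_{z',d'}|$ is hypergeometric with mean $\nu/D$. By Hoeffding's inequality, it falls below $\nu/(2D)$ with probability at most $e^{-\nu/(2D^2)}\le(gD)^{-5/2}$. A union bound lets us fix partitions with
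$$|A_{z,d}\cap A_{z',d'}|\ge\nu/(2D)\quad\text{for all }z\ne z'\text{ and all }d,d'.\tag{S.3}$$

Let $n_0=g2^\nu$, which is at most a fixed power of $g$, and identify $[n_0]$ with $\mathbb Z_g\times\{0,1\}^\nu$. Groups are indexed by a word $w\in\{0,1\}^{D\nu}$ and a shift $u\in\mathbb Z_g^D$ with $u_1=0$. The group $(w,u)$ consists of the cells $j^z$, $z\in\mathbb Z_g$, given by
$$j^z_d=(z+u_d,\ w|_{A_{z,d}}),$$
where each restriction is read in increasing order. The first components of any cell determine $z$ and $u$, and the second components then determine $w$. So the groups partition $[n_0]^D$.

Fix $u$ and a non-constant tuple $(z_1,\dots,z_D)$. The corresponding mixed cell depends on $w$ only through the coordinates in $\bigcup_dA_{z_d,d}$. By (S.3) there are at most $D\nu-\nu/(2D)$ of these. The total number of mixed cells is therefore at most
$$g^{D-1}g^D\,2^{D\nu-\nu/(2D)}=n_0^D\,g^{D-1}2^{-\nu/(2D)}\le n_0^D/g.\qquad∎$$

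**Proof of Theorem 3.1.** Choose a prime $p\in[2r^{2D},4r^{2D}]$ and apply Lemma S2 with $g=p^2$. The grid $[n]^D$ splits into translates of $[n_0]^D$, whose tensor spaces are mutually orthogonal. It therefore suffices to treat $n=n_0$.

*Aggregation.* Let $F_\Gamma=\bigoplus_{j\in\Gamma}F_j$. Begin the list of rank-one tensors with an orthonormal product basis of $F_\Gamma$, which has at most $r^Dn_0^D/p^2$ elements.

Suppose that rank-one tensors $X_z=x_{z,1}\otimes\cdots\otimes x_{z,D}$ lie in distinct cells of one group. Then
$$\bigotimes_{d=1}^D\Big(\sum_zx_{z,d}\Big)\equiv\sum_zX_z\pmod{F_\Gamma},\tag{S.4}$$
because every other term in the expansion lies in a mixed cell. We call the rank-one tensor on the left the *aggregate* of the sum on the right.

*Sharing.* Fix an ordered orthonormal basis of each $S_j$. Fix a group and an index $i\le r^D$, and label the cells of the group by the points $z$ of the plane $\mathbb F_p^2$. Let $T_z$ be the $i$th basis vector in cell $z$, or $0$ if there is none. Splitting $T_z$ into its mode-1 fibers gives
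$$T_z=\sum_{t=1}^{r^{D-1}}X_{z,t},$$
where each $X_{z,t}$ lies in cell $z$ and is a product of vectors of norm at most one.

Choose $r^{D-1}\le p$ distinct directions in the plane, indexed by $t$. Let $\lambda_t(z)$ be the line through $z$ in direction $t$. For each line $\lambda$ in direction $t$, and for each $z$ with $T_z\neq0$, define
$$Y_\lambda=\sum_{z'\in\lambda}X_{z',t},\qquad Y_z=\sum_t\ \sum_{z'\in\lambda_t(z)\setminus\{z\}}X_{z',t}.$$
Each sum uses every cell at most once. For $Y_z$ this holds because distinct lines through $z$ meet only at $z$. Hence (S.4) applies to all these sums, and we add their aggregates to the list. By construction,
$$T_z=\sum_tY_{\lambda_t(z)}-Y_z.\tag{S.5}$$
So $T_z$ is in the span of the list. After doing this for every group and every $i$, the span contains $S$.

*Counting.* There is one sum $Y_z$ for each basis vector of $S$. There are $r^{D-1}p$ lines for each of the $n_0^D/p^2$ groups and each of the $r^D$ indices. Therefore
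$$R\le\dim S+\frac{r^{2D-1}n_0^D}{p}+\frac{r^Dn_0^D}{p^2}\le\dim S+\frac{n_0^D}{r}.$$

*Stability.* Discard zero tensors and normalize the others. Since $R\le R_0:=2(rn_0)^D$, the Cauchy–Schwarz inequality gives (i) with constant $\sqrt{R_0}$.

Before normalization, each aggregate has norm at most $g^D$. By (S.5), $T_z$ is a signed sum of $r^{D-1}+1$ aggregates plus an element of $F_\Gamma$, and that element has norm at most $1+(r^{D-1}+1)g^D$. Thus $T_z$ has a coefficient vector of length at most $3(r^{D-1}+1)g^D$. Expanding $v\in S$ in its orthonormal basis gives (ii) with $\sqrt{R_0}$ times this constant. These constants and $n_0$ are bounded by a power of $r$ that depends only on $D$. ∎

### Separability Cost and Generalization Error

We use the notation of Section 3.3. The numbers $\ell$, $r$ and $n_0$ are bounded by fixed powers of $1/\epsilon$. Hence $n\ge n_0$ once $K\ge\epsilon^{-a_1}$ with $a_1$ large enough, which we assume. Maximality of $n$ gives
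$$2^{-D}\epsilon K<(qm)^D\le\epsilon K.\tag{S.6}$$
Together with (3), this yields
$$m^{-2s}\ell^{-\beta}\le c\,\epsilon^2K^{-2s/D},\qquad\sqrt K\,m^{-D/2}\le c\,\epsilon^{-1/2}.\tag{S.7}$$
Since $\ell\ge\epsilon^{-4}$, the rank $(qm)^D(\ell^D-1)$ of $\Delta$ is at least $K$. Put $A=\Delta C\Delta=\Delta C_m\Delta$ and $B=\mathcal B_n(A)$.

**Lemma S3.** *Let $\widehat B$ be a self-adjoint block-diagonal operator on the range of $\Delta$. Let $S$ be spanned by $k$ leading eigenvectors of $\widehat B$, each supported in one cell. Then*
$$\mathcal R(V_m\oplus S)\le t_K+c\,\epsilon K^{-2s/D}+2\|\widehat B-B\|_{(K)}.$$

*Proof.* We have $\mathcal R(V_m\oplus S)=\operatorname{tr}C_{\ell m}+\operatorname{tr}A-\operatorname{tr}(P_SA)$. Let $P'$ project onto $k$ leading eigenvectors of $A$ in the range of $\Delta$. Since $\operatorname{tr}(P_S\widehat B)\ge\operatorname{tr}(P'\widehat B)$,
$$\operatorname{tr}(P_SA)\ge\operatorname{tr}(P'A)-2\|A-\widehat B\|_{(K)}.$$
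The ordered eigenvalues of the compression $A$ are at most those of $C$, so $\operatorname{tr}A-\operatorname{tr}(P'A)\le t_k$. Therefore
$$\mathcal R(V_m\oplus S)\le t_k+\operatorname{tr}C_{\ell m}+2\sqrt K\|A-B\|_{HS}+2\|\widehat B-B\|_{(K)}.$$

We have $K-k\le3\epsilon K$ and $k\ge K/2\ge2q^D$. Lemma S1 thus gives $t_k-t_K\le c\epsilon K^{-2s/D}$ and $\operatorname{tr}C_{\ell m}\le cm^{-2s}\ell^{-\beta}$. As $\Delta$ commutes with each $1_j$, we also have $\|A-B\|_{HS}\le\|C_m-\mathcal B_n(C_m)\|_{HS}$. The result follows from (S.2) and (S.7). ∎

**Proof of Theorem 2.1.** Apply Lemma S3 with $\widehat B=B$, and let $\zeta_1,\dots,\zeta_R$ be the functions that Theorem 3.1 provides for $S$. With the Legendre basis of $V_m$, they form at most $K$ separable functions whose span contains $V_m\oplus S$. It remains to control the condition number.

Write $\zeta_i=\xi_i\otimes\zeta_i'$, where $\xi_i$ is the factor in $x_1$ and both factors have norm one. Choose orthonormal $\chi_1,\dots,\chi_R\in\mathbb L^2[0,1]$ orthogonal to the marginal space of $V_{\ell m}$. Set
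$$\widetilde\zeta_i=(\xi_i+\eta\chi_i)\otimes\zeta'_i,\qquad\eta=r^{-a-1}.$$
The functions $\chi_i\otimes\zeta_i'$ are orthonormal and orthogonal to $V_{\ell m}$. So, for $v_0\in V_m$,
$$w^2:=\Big\|v_0+\sum_ib_i\widetilde\zeta_i\Big\|^2=\Big\|v_0+\sum_ib_i\zeta_i\Big\|^2+\eta^2|b|^2.$$
By property (i),
$$w\le\|v_0\|+(r^a+1)|b|,\qquad|b|\le w/\eta,\qquad\|v_0\|\le w+r^aw/\eta.$$
The Legendre basis and the normalized $\widetilde\zeta_i$ therefore form an MPB whose condition number is at most a fixed power of $r$. After increasing $a_1$, it is at most $\epsilon^{-a_1}$.

Let $W$ be its span and let $X=U-\Pi_mU$. Represent $P_SX$ as in property (ii), and replace each $\zeta_i$ by $\widetilde\zeta_i$. This shows that $\operatorname{dist}(U,W)\le\|X-P_SX\|+\|X\|/r$. By Lemma S3 and (S.7),
$$\mathcal R(W)\le\mathcal R(V_m\oplus S)+3r^{-1}\operatorname{tr}C_m\le t_K+c\,\epsilon K^{-2s/D}.$$

Take $\delta=1/a_1$ and $\epsilon=\max(K^{-\delta},\kappa^{-\delta})$. If $\epsilon\le1/8$, the construction proves the theorem. Otherwise the theorem follows from $e_K(1)\le cK^{-2s/D}$. ∎

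**Proof of Theorem 3.2.** Put $Z_{ij}=1_j\Delta U_i$ and $\widetilde Z_{ij}=1_j\Delta\widetilde U_i$. The algorithm uses $\widehat B=N^{-1}\sum_{i,j}\widetilde Z_{ij}\otimes\widetilde Z_{ij}$, and $\widehat W\supset V_m\oplus S$. By Lemma S3 it suffices to bound $\mathbb E\|\widehat B-B\|_{(K)}$.

Let $B_N=N^{-1}\sum_{i,j}Z_{ij}\otimes Z_{ij}$, which has mean $B$. By (S.1), $\mathbb E\|Z_{1j}\|^2\le cm^{-2s}n^{-D}$. Expanding in an orthonormal basis and using Assumption 2(a) with the Cauchy–Schwarz inequality gives $\mathbb E\|Z_{1j}\|^4\le\mu_4(\mathbb E\|Z_{1j}\|^2)^2$. Hence
$$\mathbb E\|B_N-B\|_{(K)}\le\Big(\frac KN\sum_j\mathbb E\|Z_{1j}\|^4\Big)^{1/2}\le c\,m^{-2s}\Big(\frac{K}{n^DN}\Big)^{1/2}.$$

Next, $\|\widetilde Z\otimes\widetilde Z-Z\otimes Z\|_1\le2\|Z\|\|\widetilde Z-Z\|+\|\widetilde Z-Z\|^2$. Summing over cells and using Assumption 2(b),
$$\mathbb E\|\widehat B-B_N\|_1\le2(\operatorname{tr}C_m)^{1/2}\tau K^{-s/D}+\tau^2K^{-2s/D}\le c\,\tau m^{-2s}.$$
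By (S.6), both $K/n^D$ and $m^{-2s}K^{2s/D}$ are bounded by fixed powers of $1/\epsilon$. So both displays are at most $c\epsilon K^{-2s/D}$ when $a_1$ is large enough.

Step 1 forms $n^D\le K$ matrices of order at most $r^D$, each in $O(Nr^{2D})$ operations. Step 2 is a linear-time selection. Steps 3 and 4 act separately on each translate of $[n_0]^D$, at a cost polynomial in $r$. This gives the operation count. ∎

### Proof of Theorem 2.2

*Construction.* Take a compactly supported orthonormal wavelet with $q$ continuous derivatives (Daubechies, 1992). An integer translation and a dyadic dilation give a function $\phi$, supported in $[0,1]$, such that
$$\phi_{l,i}(x)=2^{l/2}\phi(2^lx-i),\qquad l\ge0,\quad0\le i<2^l,$$
is an orthonormal system. *Level* $l$ consists of the $M=M_l=2^{lD}$ functions $\bigotimes_d\phi_{l,j_d}$. We identify $M\times M$ matrices with operators on their span, and write $I_l$ for the projection onto it.

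Put $l^+=\lceil3l/2\rceil$. Let $\mathcal T_l$ be the $D$-fold tensor power of $\operatorname{span}\{\phi_{l',i}:l'\le l^+\}$. This marginal space has dimension at most $4M^{3/4}$.

Let $Z_l$ be a symmetric $M\times M$ matrix with zero diagonal and independent uniform signs above the diagonal. Put
$$\mu=2^{-2s-D},\qquad G_l=I_l+(1-\mu/4)\frac{Z_l}{2\sqrt M}.$$
For some $c_0>0$, the following hold with probability tending to one as $l\to\infty$.

(a) $0\le G_l\le2I_l$.

(b) At least $c_0M$ eigenvalues of $G_l$ are at most $\mu/2$, and at least $M/3$ are at least $1$.

(c) $\operatorname{tr}(PZ_l)\le2M^{7/5}$ whenever $P$ projects onto the span of at most $M\log M$ separable functions in $\mathcal T_l$.

The spectral distribution of $Z_l/(2\sqrt M)$ converges in probability to the semicircle law on $[-1,1]$, and its norm converges to $1$ (Anderson, Guionnet and Zeitouni, 2010, Theorems 2.1.1 and 2.1.22). This gives (a) and (b).

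For (c) we use Warren's bound: $n$ real polynomials of degree at most $d$ in $v$ variables, with $n\ge v\ge2$, have at most $(50dn/v)^v$ sign patterns in $\{-1,0,1\}^n$ (Matoušek, 2002, Theorem 6.2.1).

Fix the rank $k\le M\log M$ of $P$. Its separable generators are described by $v\le4kDM^{3/4}$ variables. Let $J>0$ be their Gram determinant, and let $P_{jj'}$ be the entries of $P$ on level $l$. Both $J$ and $JP_{jj'}$ are polynomials of degree at most $2Dk$. The signs of the $M^2(2M+1)$ polynomials $J(P_{jj'}-i/M)$, $|i|\le M$, determine every entry to within $1/M$. They therefore determine $\operatorname{tr}(PZ_l)$ to within $M$.

Over all $k$, there are $\exp\{O(M^{7/4}\log^2M)\}$ sign patterns. Choose one projection for each pattern that occurs. For a fixed projection $\sum P_{jj'}^2\le k$, so Hoeffding's inequality gives
$$\Pr\{\operatorname{tr}(PZ_l)>M^{7/5}\}\le\exp\{-M^{9/5}/(4\log M)\}.$$
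A union bound proves (c).

Fix matrices satisfying (a)–(c) for all $l\ge l_0$, and define $C=\sum_{l\ge l_0}C^{(l)}$ with $C^{(l)}=\mu^lG_l$. By (a) and (b), $\rho_K\asymp K^{-1-2s/D}$, and so $t_K\asymp K^{-2s/D}$.

*Assumption 1.* The entries of $G_l$ satisfy $|G_l(j,j')|\le c(1+|j-j'|)^{-D/2}$. Within a level, the supports have disjoint interiors. Hence every $x$-derivative of order $k\le q$ satisfies
$$|\partial^kC^{(l)}(x,y)|\le c\,2^{l(k-2s)}(1+2^l|x-y|)^{-D/2}.$$
In particular, the series defines a continuous covariance.

Let $Q$ have side $h$, and put $d=\operatorname{dist}(y,Q)$. The levels with $2^lh\ge1$ sum to at most $ch^{2s}(1+d/h)^{-D/2}$ in absolute value on $Q$. If $2^lh<1$, then $1+2^ld\ge2^lh(1+d/h)$. The Taylor remainder of order $q$ of $C^{(l)}(\cdot,y)$ on $Q$ is then at most
$$c\,h^{2s}(2^lh)^{q-2s-D/2}(1+d/h)^{-D/2}.$$
These bounds sum geometrically because $q>2s+D/2$. This proves (1) with $\gamma=D/2$.

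*The cost.* Let $K$ be large and $\lambda=\rho_K$. Choose $l$ with $\mu^{l+1}<\lambda\le\mu^l$, so that $K\asymp M=M_l$. Let $W$ be spanned by at most $K$ separable functions. Its orthogonal projection $W'$ onto $\mathcal T_l$ is also spanned by at most $K$ separable functions. Put $P=P_{W'}$.

Projection onto $\mathcal T_l$ does not increase distances. It fixes the levels up to $l^+$ and annihilates the others. Since $\operatorname{tr}P\le K$,
$$\mathcal R(W)+\lambda K\ge\sum_{l_0\le l'\le l^+}d_{l'},\qquad d_{l'}=\operatorname{tr}\{(I-P)C^{(l')}\}+\lambda\operatorname{tr}(PI_{l'}).$$
Let $d^0_{l'}$ be the sum of $\min(\rho,\lambda)$ over the eigenvalues $\rho$ of $C^{(l')}$. Then $t_K+\lambda K=\sum_{l'\ge l_0}d^0_{l'}$. Evaluating the traces in an eigenbasis shows that $d_{l'}\ge d^0_{l'}$ at every level.

At level $l$, property (c) and $\lambda\le\mu^l$ give $d_l\ge\lambda M-\mu^lM^{9/10}$. Property (b) gives $d_l^0\le\lambda M-c_0M\mu^{l+1}/2$. Finally, $\sum_{l'>l^+}d^0_{l'}=O(2^{-3sl})$. As $\mu^lM=2^{-2sl}\asymp t_K$, we obtain
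$$\mathcal R(W)-t_K\ge\{c_0\mu/2-o(1)\}\,2^{-2sl},$$
uniformly in $W$. ∎

### Proof of Corollary 2.3

Here the constants may depend on $C$. Fix an integer $q>2s+D/2$.

*Assumption 1.* The function $\varrho$ and its gradient vanish on the diagonal, so its $x$-derivatives of order $k$ are $O(|x-y|^{2-k})$. By the chain rule, those of $\varrho^s$ are $O(|x-y|^{2s-k})$. For $k\ge1$, those of $\log\varrho$ are $O(|x-y|^{-k})$. When $s$ is an integer, $g_1\varrho^s$ is smooth, so the term in which the logarithm is not differentiated is $O(1+|\log|x-y||)$. In every case, the derivatives of $C$ of order $q$ are $O(|x-y|^{2s-q})$. If $\operatorname{dist}(y,Q)\ge h$, Taylor's theorem now gives (1) with $\gamma=q-2s>D/2$.

If $\operatorname{dist}(y,Q)<h$, then $g_0(\cdot,y)$ is within $O(h^q)$ of $\mathcal P_q$ on $Q$, and $g_1\varrho^s=O(h^{2s})$ there. For integer $s$, write
$$g_1\varrho^s\log\varrho=g_1\varrho^s\log(\varrho/h^2)+2(\log h)\,g_1\varrho^s.$$
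The first term is $O(h^{2s})$, and the second is within $O(h^q|\log h|)$ of $\mathcal P_q$. So (1) holds in this case too.

*The eigenvalue tail.* Let $H(x_0)$ be half the $x$-Hessian of $\varrho$ at $(x_0,x_0)$. It is positive definite. Let $x_0+h\mathcal M$ be a grid cube, with $h=1/m$. The decomposition just used shows that, modulo an element of $\mathcal P_q$ in $u$,
$$h^{-2s}C(x_0+hu,x_0+hv)=\Phi_{x_0}(u,v)+o(1),$$
where
$$\Phi_{x_0}(u,v)=g_1(x_0,x_0)\,\varphi_s\{(u-v)'H(x_0)(u-v)\}.$$
The error is uniform in $x_0,u,v$. Thus $\Psi_x=(I-\Pi_1)\Phi_x(I-\Pi_1)$, which is continuous in $x$, is a limit of covariances, and
$$m^{2s}\operatorname{tr}C_m\to\int_{\mathcal M}\operatorname{tr}\Psi_x\,dx.$$

Suppose $g_1(x,x)\ne0$. For distinct interior points $v$, the functions $\Phi_x(\cdot,v)$ are linearly independent, since each fails to be smooth exactly at $v$. So $\Phi_x$ has infinite rank, and $\Psi_x\ne0$. The limit above is therefore positive. By (S.2), for some $c_1>0$ and all large $m$,
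$$t_K\ge\operatorname{tr}C_m-\sqrt K\|C_m\|_{HS}\ge m^{-2s}\big(c_1-c\sqrt K\,m^{-D/2}\big).$$
Taking $m$ to be a large constant times $K^{1/D}$, and using Lemma S1 for the upper bound, gives $t_K\asymp K^{-2s/D}$. Theorem 2.1 completes the proof. ∎

### Proof of Theorem 2.4

We add a symmetry constraint to the Fourier argument of Li and Yau (1983). Let $W$ be spanned by an MPB with at most $K$ elements whose Gram matrix $J$ has condition number at most $\kappa$. Put $E_\omega(x)=e^{2\pi i\omega'x}$ and $w(\omega)=\|P_WE_\omega\|^2$, extending $P_W$ to complex functions. By (2) and Plancherel's theorem,
$$0\le w\le1,\qquad\int w\le K,\qquad\mathcal R(W)=\int f\,(1-w).$$

We have $w=v^*J^{-1}v$, where $v_k(\omega)=\langle E_\omega,\zeta_k\rangle$. Since $\zeta_k$ is a product of real univariate functions, $|v_k(\omega)|$ is unchanged by every sign change $\sigma$ of the coordinates. Hence $w_1=\max_\sigma w\circ\sigma$ satisfies $w\le w_1\le\kappa w$. It follows that
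$$w=\kappa^{-1}w_1+(1-\kappa^{-1})w_2$$
for some $w_2$ with $0\le w_2\le1$. The function $w_1$ takes values in $[0,1]$ and is invariant under sign changes. So, for every $\lambda>0$,
$$\mathcal R(W)+\lambda K\ge\int\{f(1-w)+\lambda w\}\ge\kappa^{-1}\int\min(\bar f,\lambda)+(1-\kappa^{-1})\int\min(f,\lambda).\tag{S.8}$$

Let $V=D^{-1}\int_{S^{D-1}}f_0^\theta$. The set $\{f_0>t\}$ has volume $Vt^{-\theta}$. Rescaling and monotone convergence give, as $\lambda\to0$,
$$\int\min(f,\lambda)\sim\frac{V\lambda^{1-\theta}}{1-\theta},\qquad\int\min(\bar f,\lambda)\sim\frac{\Lambda V\lambda^{1-\theta}}{1-\theta}.$$
Put $V_\kappa=V\{1+(\Lambda-1)/\kappa\}$ and take $\lambda=(V_\kappa/K)^{1/\theta}$ in (S.8). Then
$$e_K(\kappa)\ge\{1+o(1)\}\frac D{2s}V_\kappa^{1/\theta}K^{-2s/D}.$$
Widom's (1963) theorem, applied to (2) on a domain of unit volume, states that $\rho_k\sim(V/k)^{1/\theta}$. Hence $t_K\sim\frac D{2s}V^{1/\theta}K^{-2s/D}$, which proves the lower bound.

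Strict concavity of $t\mapsto t^\theta$ gives $\Lambda\ge1$. Equality holds exactly when $f_0$ is invariant under sign changes, that is, when $\Sigma$ is diagonal. Since $f_0$ is even, $\bar f_0$ is an average of $2^{D-1}$ reflections of $f_0$. Subadditivity of $t\mapsto t^\theta$ then gives $\Lambda\le2^{(D-1)(1-\theta)}$.

To approach this bound, take $\Sigma=I-(1-t)uu'$ with $u=D^{-1/2}(1,\dots,1)'$, and let $t\downarrow0$. Then $\int_{S^{D-1}}f_0^\theta=|S^{D-1}|\,t^{-1/2}\to\infty$, while $f_0$ stays bounded on the sphere outside any fixed symmetric neighborhood of $\{u,-u\}$. A small such neighborhood has $2^{D-1}$ disjoint reflections. On the one corresponding to $\sigma$, we have $\bar f_0\ge2^{1-D}f_0\circ\sigma$. Therefore $\Lambda\to2^{(D-1)(1-\theta)}$. Since $1/(1-\theta)=1+D/(2s)$, the last claim follows. ∎
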